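# A short convergence proof for a path-following feasible interior-point algorithm for mixed symmetric cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the complexity theorem of Zangiabadi, Mansouri and Pirhaji for the full Nesterov–Todd step method on monotone mixed linear complementarity problems over a symmetric cone of rank $r$. After a step, the two scaled iterates dominate $e+b$ and $e-b$ for a single element $b$. This observation gives both strict feasibility and proximity to the central path. From a strictly feasible point with proximity at most $1/2$, the method with $\theta=1/(6\sqrt r)$ stops within $\lceil 6\sqrt r\log(\mathbf{tr}(x^0\circ s^0)/\varepsilon)\rceil$ iterations. The published statement omits the factor 6, which cannot be dropped for this $\theta$. For $r\ge4$ and the larger update $\theta=1-\exp(-1/\sqrt r)$, the same argument gives the bound without that factor.

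**Keywords:** Mixed symmetric cone linear complementarity problem; Full Nesterov–Todd step; Euclidean Jordan algebra; Polynomial complexity.

## 1. Introduction

Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra (EJA) of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\mathbf{tr}(x\circ s)$. Let $\mathcal U$ be a finite-dimensional real inner product space and let $q\in\mathcal V\times\mathcal U$. Throughout, $M$ is a linear map of $\mathcal V\times\mathcal U$ that is monotone, meaning $\langle z,Mz\rangle\ge0$ for all $z$. The mixed symmetric cone linear complementarity problem (MSLCP) asks for $x,s\in\mathcal K$ and $y\in\mathcal U$ with

$$\binom s0=M\binom xy+q,\qquad x\circ s=0. \tag{1}$$

The optimality conditions of linear and convex quadratic optimization over $\mathcal K$ have this form.

Nesterov and Todd [3] analysed their primal-dual direction, the NT-direction, through the theory of self-scaled barriers; Renegar [4] gives a streamlined account. Faybusovich [5] brought EJAs into the subject. The full-step analysis for linear optimization in [6] was extended to symmetric cones by Gu et al. [7] and to complementarity problems over these cones by Wang and Lesaja [8]. Wang et al. [9] sharpened it with further Jordan-algebraic results. Short analyses of other steps are known: Permenter [13] treats a geodesic step, Papp and Varga [14] a step scaled by the primal Hessian, and Ma et al. [15] a modified Newton step on the orthant.

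Zangiabadi et al. [1] treated the full NT-step for (1). As in [7–9], their proof goes through quadratic convergence. It imports three results:

- a continuity lemma for feasibility [10, Lemma 4.1];
- a similarity theorem for the new scaled point [11, Proposition 5.9.3];
- a norm comparison between $P(x^{1/2})s$ and $x\circ s$ [12, Lemma 30].

Our aim is to prove the main result of [1] (Section 4.2 and Lemma 4.15 there) without these three results, quadratic convergence or self-concordance. We follow only the two numbers $\langle x,s\rangle$ and $\langle x^{-1},s^{-1}\rangle$. After a step, the first is computed exactly, and the second is bounded because inversion reverses order. To our knowledge this way of estimating the step, Lemma 4.4, is new.

Its ingredients are not. Our proximity measure is, up to normalization, the square of the one in [6,7]. It is also the divergence in [13] and a close relative of the gradient proximity measure in [3]. The sum and difference of the scaled directions are used in [1,10]. Viewing the step from the scaling point goes back to [3,4], and the form $e\pm b$ of a step from a point with $x=\mu s^{-1}$ is noted in [13].

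Section 2 lists the textbook facts that we use, and Section 3 describes the algorithm. Section 4 contains the analysis, with the complexity theorem in Subsection 4.1. Section 5 closes with some remarks.

## 2. Preliminaries

We write $u\succeq z$ if $u-z\in\mathcal K$, and $u\succ z$ if $u-z\in\operatorname{int}\mathcal K$. The norm is $\|z\|_F=\sqrt{\langle z,z\rangle}$, and the quadratic representation is $P(u)z=2u\circ(u\circ z)-u^2\circ z$. The following facts are in [2, Chapters II and III].

**(F1)** Every $z\in\mathcal V$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_i(z)c_i$, where the $c_i$ are orthonormal idempotents with sum $e$. Powers of $z$ act on the eigenvalues $\lambda_i(z)$. One has $z\succeq0$ (respectively $z\succ0$) exactly when all eigenvalues are nonnegative (respectively positive).

**(F2)** $\mathcal K$ is a convex cone, and $\langle u,z\rangle\ge0$ for $u,z\in\mathcal K$.

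**(F3)** For $u\succ0$, the map $P(u)$ is self-adjoint and invertible, and it maps $\mathcal K$ onto $\mathcal K$. For $u,z\succ0$,

$$P(u)e=u^2,\quad P(u)^{-1}=P(u^{-1}),\quad (P(u)z)^{-1}=P(u)^{-1}z^{-1},\quad P(P(u)z)=P(u)P(z)P(u).$$

The next lemma is classical.

**Lemma 2.1** If $u\succeq z\succ0$, then $0\prec u^{-1}\preceq z^{-1}$.

**Proof** Let $Q=P(z^{-1/2})$. Then $Qu\succeq Qz=e$, so $0\prec (Qu)^{-1}=Q^{-1}u^{-1}\preceq e$ by (F1). Now apply $Q$. ■

## 3. The optimality conditions and central path

A triple $(x,y,s)$ is *strictly feasible* if it satisfies the linear equation in (1) and $x,s\succ0$. The central path consists of the strictly feasible triples with $x\circ s=\mu e$ for some $\mu>0$.

The scaling point of $x,s\succ0$ is $w=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2}$. By (F3) it satisfies $P(w)s=x$. Put $T=P(w^{1/2})$, so that $T^2=P(w)$, and for $\mu>0$ define

$$v=\frac{T^{-1}x}{\sqrt\mu}=\frac{Ts}{\sqrt\mu},\qquad d_x=\frac{T^{-1}\Delta x}{\sqrt\mu},\qquad d_s=\frac{T\Delta s}{\sqrt\mu}.$$

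The NT-direction for the target $\mu$ is given by system (8) of [1], which reads

$$M\binom{\Delta x}{\Delta y}=\binom{\Delta s}{0},\qquad d_x+d_s=v^{-1}-v. \tag{2}$$

The full step $(x^+,y^+,s^+)=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$ preserves the linear equation in (1).

**Lemma 3.2** System (2) has a solution, and $\Delta x$ and $\Delta s$ are unique.

**Proof** The last equation says $\Delta s=h-T^{-2}\Delta x$, where $h=\sqrt\mu\,T^{-1}(v^{-1}-v)$. So (2) becomes $N(\Delta x,\Delta y)=(h,0)$ with $N=M+\operatorname{diag}(T^{-2},0)$. If $z=(z_1,z_2)$ lies in $\ker N$ or in $\ker N^*$, then $0=\langle z,Nz\rangle\ge\|T^{-1}z_1\|_F^2$, so $z_1=0$. Hence $(h,0)\in(\ker N^*)^\perp=\operatorname{range}N$, and $\Delta x$ is unique. ■

The component $\Delta y$ need not be unique, and any choice will do.

The proximity measure of [1] is $\delta(x,s;\mu)=\|e-v^2\|_F$. For the analysis we use

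$$A(x,s;\mu)=\frac{\langle x,s\rangle}{\mu}-r,\qquad B(x,s;\mu)=\mu\langle x^{-1},s^{-1}\rangle-r,\qquad \Phi=A+B.$$

These can be computed in scaled coordinates. If $x'=\sqrt\mu\,Tu$ and $s'=\sqrt\mu\,T^{-1}z$ with $u,z\succ0$, then (F3) gives $x',s'\succ0$ and

$$A(x',s';\mu)=\langle u,z\rangle-r,\qquad B(x',s';\mu)=\langle u^{-1},z^{-1}\rangle-r. \tag{3}$$

Taking $u=z=v$ shows that $\Phi(x,s;\mu)=\|v^{-1}-v\|_F^2$. For $0<\theta<1$ and $\rho=1-\theta$, the definitions give

$$\Phi(x,s;\rho\mu)=\frac{r\theta^2}{\rho}+\frac{A(x,s;\mu)}{\rho}+\rho\,B(x,s;\mu). \tag{4}$$

### 3.1. Generic feasible algorithm for MSLCP

Fig. 1 restates the algorithm of [1], where $r$ is called $r_2$ and $\theta=1/(6\sqrt r)$.

> **Fig. 1: Full NT-step feasible method for MSLCP**
>
> **Step 0.** The input is $\varepsilon>0$, $\theta\in(0,1)$ and a strictly feasible $(x^0,y^0,s^0)$ with $\delta(x^0,s^0;\mu^0)\le\frac12$, where $\mu^0=\mathbf{tr}(x^0\circ s^0)/r$. Start from this triple with $\mu=\mu^0$.
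>
> **Step 1.** Stop if $r\mu\le\varepsilon$.
>
> **Step 2.** Replace $\mu$ by $(1-\theta)\mu$ and solve (2).
>
> **Step 3.** Take the full step and return to Step 1.

## 4. Convergence analysis

The first lemma serves only to translate between $\delta$ and $\Phi$.

**Lemma 4.3** If $\delta\le\frac12$, then $\Phi\le\frac12$. If $\Phi\le\frac16$, then $\delta\le\frac12$.

**Proof** Put $t_i=\lambda_i(v)^2$. Then $\delta^2=\sum(1-t_i)^2$, $\Phi=\sum(1-t_i)^2/t_i$ and $|1-t_i|\le\delta$. If $\delta\le\frac12$, then $\Phi\le\delta^2/(1-\delta)\le\frac12$. If $\delta>\frac12$, then $\Phi\ge\delta^2/(1+\delta)>\frac16$. ■

The next lemma is the whole analysis of the step.

**Lemma 4.4** Let $(x,y,s)$ be strictly feasible and let $\varphi=\Phi(x,s;\mu)<4$. Then the full step for the target $\mu$ is strictly feasible, and for some $\beta\in[0,\varphi/4]$,

$$A(x^+,s^+;\mu)=\frac\varphi4-\beta,\qquad B(x^+,s^+;\mu)\le\frac{\beta}{1-\beta}.$$

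**Proof** Put

$$a=\frac{v+v^{-1}}2,\qquad b=\frac{d_x-d_s}2,\qquad \beta=\|b\|_F^2.$$

By (2) and the monotonicity of $M$, we have $\mu\langle d_x,d_s\rangle=\langle\Delta x,\Delta s\rangle\ge0$. Therefore

$$\beta=\tfrac14\|d_x+d_s\|_F^2-\langle d_x,d_s\rangle\le\frac\varphi4<1,$$

and so $e\pm b\succ0$. Also $a\succeq e$, because $t+1/t\ge2$ for $t>0$. The last equation of (2) now gives

$$u:=v+d_x=a+b\succeq e+b\succ0,\qquad z:=v+d_s=a-b\succeq e-b\succ0. \tag{5}$$

Since $x^+=\sqrt\mu\,Tu$ and $s^+=\sqrt\mu\,T^{-1}z$, the step is strictly feasible. Next,

$$\langle u,z\rangle=\|a\|_F^2-\|b\|_F^2=r+\frac\varphi4-\beta.$$

Finally, apply Lemma 2.1 to (5), and use (F2) in each argument in turn. Since $\lambda_i(b)^2\le\beta$,

$$\langle u^{-1},z^{-1}\rangle\le\langle(e+b)^{-1},(e-b)^{-1}\rangle=r+\sum_{i=1}^r\frac{\lambda_i(b)^2}{1-\lambda_i(b)^2}\le r+\frac\beta{1-\beta}.$$

The claims follow from (3). ■

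### 4.1. Complexity analysis

Let $(x^k,y^k,s^k)$ and $\mu^k=\rho^k\mu^0$ be the values after $k$ iterations. Let $A_k$ and $B_k$ be the values of $A$ and $B$ at $(x^k,s^k;\mu^k)$. Put $\varphi_k=\Phi(x^k,s^k;\mu^{k+1})$, which is the proximity to the next target. The choice of $\mu^0$ and Lemma 4.3 give

$$A_0=0,\qquad B_0\le\tfrac12. \tag{6}$$

We assume $\varepsilon<\mathbf{tr}(x^0\circ s^0)$, since otherwise the algorithm stops at once, and we write

$$\ell=\log\frac{\mathbf{tr}(x^0\circ s^0)}{\varepsilon}.$$

**Theorem 4.5** Let $M$ be monotone, $r\ge1$ and $\theta=1/(6\sqrt r)$. For every input allowed in Step 0, the algorithm in Fig. 1 is well defined. All its iterates are strictly feasible and satisfy

$$\delta(x^k,s^k;\mu^k)\le\tfrac12,\qquad r\mu^k\le\langle x^k,s^k\rangle\le\left(r+\tfrac2{15}\right)\mu^k.$$

It stops after at most $\lceil6\sqrt r\,\ell\rceil$ iterations.

**Proof** Here $\rho\ge\frac56$ and $r\theta^2/\rho\le\frac1{30}$. The assertions on the iterates hold for $k=0$, and (4) and (6) give $\varphi_0\le\frac1{30}+\frac12=\frac8{15}$.

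Suppose that iterate $k$ is strictly feasible and $\varphi_k\le\frac8{15}$. By Lemmas 3.2 and 4.4, iterate $k+1$ exists and is strictly feasible, and for some $\beta\in[0,\frac2{15}]$,

$$0\le A_{k+1}\le\tfrac2{15}-\beta,\qquad B_{k+1}\le\frac{\beta}{1-\beta}\le\tfrac65\beta.$$

The first pair of inequalities is the claim about $\langle x^{k+1},s^{k+1}\rangle$. Moreover, both $A_{k+1}+B_{k+1}$ and $A_{k+1}/\rho+\rho B_{k+1}$ are at most $\frac65\cdot\frac2{15}<\frac16$. Hence $\delta(x^{k+1},s^{k+1};\mu^{k+1})\le\frac12$ by Lemma 4.3, and $\varphi_{k+1}\le\frac1{30}+\frac16<\frac8{15}$ by (4). This completes the induction.

The algorithm stops at the first $k$ with $\rho^k\,\mathbf{tr}(x^0\circ s^0)\le\varepsilon$, that is, at

$$k=\left\lceil\frac{\ell}{-\log\rho}\right\rceil. \tag{7}$$

Since $-\log\rho\ge\theta$, the bound follows. ■

**Remark.** Lemma 4.15 of [1] prints the bound $\sqrt r\,\ell$ for this $\theta$. That constant is a slip. The count (7) is exact and $-\log\rho\le\theta/(1-\theta)$, so the algorithm always takes at least $(6\sqrt r-1)\ell$ iterations. Theorem 4.5 is the corrected statement, and it does not need the assumption $r\ge4$ made in [1]. Under that assumption, a larger $\theta$ attains the printed bound, rounded up to an integer.

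**Corollary 1** Let $M$ be monotone, $r\ge4$ and $\theta=1-\exp(-1/\sqrt r)$. For every input allowed in Step 0, all iterates exist, are strictly feasible and satisfy $r\mu^k\le\langle x^k,s^k\rangle\le(r+\frac12)\mu^k$. The algorithm stops after exactly $\lceil\sqrt r\,\ell\rceil$ iterations.

**Proof** We repeat the induction with the invariant $\varphi_k\le2$. Put $t=1/\sqrt r$. Then $\rho=\exp(-t)\in[\frac35,1]$, and comparing power series gives

$$\frac{r\theta^2}\rho=\frac{2\cosh t-2}{t^2}\le\cosh t=\frac\rho2+\frac1{2\rho}.$$

Iterate $k$ is strictly feasible, with $0\le A_k\le\frac12-\beta$ and $B_k\le2\beta$ for some $\beta\in[0,\frac12]$. For $k=0$ this follows from (6) with $\beta=\frac12$. For $k\ge1$ it follows from $\varphi_{k-1}\le2$ and Lemma 4.4. Hence (4) gives

$$\varphi_k\le\frac\rho2+\frac1{2\rho}+\max\left\{\frac1{2\rho},\,\rho\right\}.$$

The right side is convex in $\rho$. It equals $\frac{59}{30}$ at $\rho=\frac35$ and $2$ at $\rho=1$, so $\varphi_k\le2$. The count follows from (7). ■

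## 5. Concluding remarks

The comparison (5) replaces the new scaled iterates, which need not share a spectral decomposition, by $e+b$ and $e-b$, which do. For this reason the proof never estimates the product $d_x\circ d_s$, considers intermediate step lengths, or compares the old scaling point with the new one. The local quadratic convergence estimate of [1], an intermediate step there, is neither used nor reproved.

With the parameters and starting conditions of [1], Theorem 4.5 gives strict feasibility, the neighbourhood $\delta\le\frac12$ and the $O(\sqrt r\,\ell)$ iteration bound in every rank. For $r\ge4$, Corollary 1 lowers the leading constant from 6 to 1. With that larger update the invariant is $\varphi_k\le2$, and we do not claim that $\delta\le\frac12$ persists.
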